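\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\late}{\tau_{LATE}}

\begin{document}
\title{Debiasing Nonsmooth Functionals at the Minimax Rate:\\ An Application to LATE under Weak Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weak monotonicity, an instrument may raise treatment at some covariate values and lower it at others. The local average treatment effect (LATE) is then identified, but it depends on the absolute value of the first stage. This paper determines how well it can be estimated. We assume bounded outcomes, overlap, $d$ covariates with a density bounded above and away from zero on a cube, and treatment and outcome regressions in a known H\"older ball of order $s$. If $\mu$ is a small lower bound on the share of individuals who respond to the instrument, the minimax error has exact order $\min\{1,\delta_n/\mu\}$, where
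\[
\delta_n=n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.
\]
Thus no finite smoothness gives uniform $\sqrt n$-estimation, yet LATE can be estimated consistently in models where compliers cannot be told from defiers. With a known instrument propensity and a margin condition of exponent $\alpha\in(0,1]$, the rate becomes $n^{-1/2}+\delta_n^{1+\alpha}$. With binary outcomes, $\delta_n$ is also the minimax rate for testing the LATE assumptions. The upper bounds come from a new debiasing method for Lipschitz functionals of conditional means. It also gives the exact rate for the $L^1$ norm of a bounded H\"older regression function, which is faster than the upper bound obtained in white noise by Lepski, Nemirovski and Spokoiny (1999).

\begin{description}
\item[Keywords:] Local Treatment Effects; Weak Monotonicity; Debiasing; Minimax Rates.
\item[\emph{JEL classification:}] C14; C26; C36.
\end{description}
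\end{abstract}

\section{Introduction}

Instruments need not move everyone in the same direction. A judge who is lenient with one type of defendant may be strict with another. Weak monotonicity allows for this by requiring the condition of Imbens and Angrist (1994) only within covariate values, in a direction that is unknown; see Koles\'ar (2013) and S{\l}oczy\'nski (2020). The natural target is then the average effect among \emph{switchers}, that is, compliers and defiers together. This is the Local Average Treatment Effect (LATE). It weights conditional effects by $|\Delta(X)|$, where $\Delta(X)$ is the first stage given covariates $X$.

Arga\~naraz and Escanciano (2024) (AE) characterize orthogonal moments for smooth functionals in models with Conditional Moment Restrictions (CMRs). For the treatment effect problem they propose the Compliance Machine Learning estimator (CML). Its estimand, that of Angrist and Imbens (1995), has weights $\Delta(X)^2Var(Z|X)$, where $Z$ is the instrument. AE use LATE as a benchmark in their simulations, but CML does not target it. The absolute value has a kink at zero, and under weak monotonicity the first stage may be zero or nearly so on a large set. This leaves a basic question. Is the move from LATE to a reweighted average a convenience, or do the data force it?

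This paper answers the question for H\"older models. Under the conditions in the abstract, we show that the minimax error for LATE has exact order $\min\{1,\delta_n/\mu\}$. The upper bound requires no knowledge or smoothness of the instrument propensity or the covariate density. The lower bound holds even if the instrument is a fair coin and every conditional LATE is known. With such an instrument and a known direction, the Wald estimator is $\sqrt n$-consistent without any smoothness. Not knowing the direction therefore costs a power of the sample size, for every finite $s$.

The result also gives the minimal relevance condition for LATE. Uniformly consistent estimation is possible if and only if $\mu/\delta_n\to\infty$. This is weaker than what is needed to learn the direction. When $\delta_n\ll\mu\ll n^{-s/(2s+d)}$, no rule separates compliers from defiers better than a coin in the worst case, and LATE can still be estimated consistently.

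We then study two ways of recovering the parametric rate when the propensity is known. One is to assume a margin condition of exponent $\alpha\in(0,1]$, which limits how often the first stage is small. The other is to use weights $|\Delta|^{1+\alpha}$ with $\alpha\in(0,1)$, between those of LATE and CML. Both give the exact rate $n^{-1/2}+\delta_n^{1+\alpha}$, which is parametric if and only if $\alpha s\geq d/2$. Finally, for binary outcomes, the smallest detectable violation of the LATE assumptions has order $\delta_n$.

Our results rest on a general theorem for averages of Lipschitz functions of conditional means. The closest earlier work concerns the $L^1$ norm of a signal in Gaussian white noise with $d=1$. Over H\"older balls, Lepski, Nemirovski and Spokoiny (1999) proved the upper bound $(n\log n)^{-s/(2s+1)}$ and a lower bound that is smaller by a power of $\log n$. Han, Jiao and Mukherjee (2020) showed that this upper bound is exact over the larger Nikolskii--Besov balls with finite integrability index. To our knowledge, the H\"older case has remained open. We settle it in the regression model. The familiar rate $(n\log n)^{-s/(2s+d)}$ turns out to be too large by the factor $(\log n)^{d/(2s+d)}$, so a new estimator is needed.

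Several ingredients are borrowed. Approximating a kink by estimable functions, and proving lower bounds by matching moments, are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Our correction is a sum of higher-order U-statistics from which products of fine-resolution terms are removed. Truncations of this kind are used for smooth functionals by Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The new step is to collect all bandwidths in a polynomial in one complex variable and to extrapolate in that variable. This controls corrections of all orders at once.

Related work in econometrics proposes particular procedures. The preprint arXiv:2612.20223 develops an estimator of LATE under weak monotonicity, and Yu (2026) studies inference with machine-learned instruments. Hirano and Porter (2012) show that kinks rule out regular estimation, which does not by itself rule out the $\sqrt n$ rate. Luedtke and van der Laan (2016), Levis et al.\ (2025) and Semenova (2025) obtain that rate for related functionals under margin conditions like those of Audibert and Tsybakov (2007). In our model, the usual sup-norm version of their argument requires $\alpha s>d/2$. We show that no estimator can relax this requirement, except to include the boundary. On testing, Kitagawa (2015) treats a known direction, Kim (2026) tests sign agreement among finitely many means, and Juditsky and Nemirovski (2002) give rates up to logarithms for testing positivity of a signal.

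Section \ref{s:setting} describes the general setting, and Section \ref{s:general} states the general results. Section \ref{s:late} applies them to LATE. Section \ref{s:est} constructs the estimator, and Section \ref{s:final} concludes. All proofs are in the Appendix.

\bigskip\noindent\textbf{Notation:} Positive constants $c,C$ may change from line to line. They depend on the fixed constants of the model and on the functional, but not on $n$, $\mu$ or the distribution. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. All bounds are for sufficiently large $n$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\im=\sqrt{-1}$. The minimax risk for a parameter $\theta$ over a model $\mathcal Q$ is $\mathcal R_n(\theta,\mathcal Q)=\inf_{\hat\theta}\sup_{\PP\in\mathcal Q}\E|\hat\theta-\theta(\PP)|$.

\section{General Setting}\label{s:setting}

We observe $n$ independent copies of $O=(V,Z,X)$, where $V\in[0,1]^J$, $Z$ lies in a finite set $\mathcal Z$, and $X\in[0,1]^d$. The nuisance parameter $\eta_0=(\eta_{01},\dots,\eta_{0J})$ is defined by the CMRs
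\[
\E[V_j-\eta_{0j}(X)\mid Z=z_j,X]=0,\qquad j=1,\dots,J.
\]
The values $z_j$ may differ across restrictions. Let $q_j(x)=\PP(Z=z_j|X=x)$.

\begin{assumption}\label{a:smooth}
For given $s,L>0$ and $0<\underline c\le1/|\mathcal Z|$: (i) $X$ has a density with values in $[\underline c,1/\underline c]$, and $q_j\geq\underline c$ for all $j$; (ii) with $s_0=\lceil s\rceil-1$, each partial derivative $g$ of order $s_0$ of each $\eta_{0j}$ exists and satisfies $|g(x)-g(x')|\le L|x-x'|^{s-s_0}$.
\end{assumption}

Let $\mathcal P$ be the set of distributions that satisfy Assumption \ref{a:smooth}. The parameter of interest is
\[
\psi_0=\E[f(\eta_0(X))],
\]
where $f:\R^J\to\R$ is a known Lipschitz function. Examples are the $L^1$ norm of a regression, with $f(\eta)=|\eta_1|$, and the value of the best treatment rule, with $f(\eta)=\max\{\eta_1,\eta_2\}$.

We say that $f$ has a \emph{kink} if there are $\bar\eta\in(0,1)^J$, $\xi\in\R^J$ and numbers $c'$ and $c''\neq0$ such that
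\begin{equation}\label{e:kink}
f(\bar\eta+y\xi)=f(\bar\eta)+c'y+c''|y|+O(y^2)\qquad\text{as }y\to0.
\end{equation}

\section{Minimax Rates for Nonsmooth Functionals}\label{s:general}

Define
\[
\delta_n=\frac1{\log n}\left(\frac{\log n}{n}\right)^{s/(2s+d)}.
\]
This is the sup-norm rate for estimating $\eta_0$, divided by $\log n$.

\begin{theorem}\label{t:general}
Let $f$ be Lipschitz. (i) The estimator of Section \ref{s:est} with $\lambda=0$ satisfies $\sup_{\PP\in\mathcal P}\E|\hat\psi-\psi_0|\le C\delta_n$. It uses neither the $q_j$ nor the density of $X$. (ii) If $f$ has a kink, then $\mathcal R_n(\psi_0,\mathcal P)\geq c\delta_n$.
\end{theorem}

The rate improves if kinks are rarely approached or if $f$ is smoother. Let $r_f(\eta)$ be the supremum of the $r\geq0$ such that $f$ is affine on $\{\eta':|\eta'-\eta|_\infty\le r\}$. Set $\nabla f=0$ where $f$ is not differentiable. The usual orthogonal moment for $\psi_0$ is
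\[
\phi(O)=f(\eta_0(X))-\psi_0+\sum_{j=1}^J\partial_jf(\eta_0(X))\frac{\one\{Z=z_j\}}{q_j(X)}\,(V_j-\eta_{0j}(X)).
\]

\begin{theorem}\label{t:linear}
Let Assumption \ref{a:smooth} hold, let $f$ be Lipschitz, and let the $q_j$ be known. Fix $\alpha\in(0,1]$ and $C_0>0$. Suppose that either
\begin{itemize}
\item[(a)] $\PP(r_f(\eta_0(X))\le y)\le C_0y^\alpha$ for all $y>0$; or
\item[(b)] $f$ is differentiable and $|\nabla f(\eta)-\nabla f(\eta')|\le C_0|\eta-\eta'|^\alpha$ for all $\eta,\eta'$.
\end{itemize}
Then the estimator of Section \ref{s:est} with $\lambda=\nabla f(\hat\eta)$ satisfies, uniformly over these distributions,
\[
\E\Big|\hat\psi-\psi_0-\frac1n\sum_{i=1}^n\phi(O_i)\Big|\le C\delta_n^{1+\alpha}+o(n^{-1/2}).
\]
\end{theorem}

The right side is $o(n^{-1/2})$ when $\alpha s\geq d/2$. The boundary case is included because of the negative power of $\log n$ in $\delta_n$.

\begin{remark}\label{r:q}
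In Theorem \ref{t:linear}, $q_j$ may be replaced by a cross-fitted estimator $\hat q_j\geq\underline c$. This adds at most $C(\log n/n)^{s/(2s+d)}\sum_j\E\|\hat q_j-q_j\|_{L^2}$ to the bound.
\end{remark}

\section{LATE under Weak Monotonicity}\label{s:late}

We now observe $(Y,D,Z,X)$, with a binary treatment $D=D(Z)$, a binary instrument $Z$, and an outcome $Y=Y(D)$. This notation imposes the exclusion restriction.

\begin{assumption}\label{a:late}
(i) $Y(0),Y(1)\in[0,1]$. (ii) $(Y(0),Y(1),D(0),D(1))$ is independent of $Z$ given $X$. (iii) For almost every $x$, either $\PP(D(1)\geq D(0)|X=x)=1$ or $\PP(D(1)\le D(0)|X=x)=1$.
\end{assumption}

Let $p_z(x)=\E[D|Z=z,X=x]$ and $\bar y_z(x)=\E[Y|Z=z,X=x]$. The first stage is $\Delta=p_1-p_0$ and the reduced form is $\Gamma=\bar y_1-\bar y_0$. Under Assumption \ref{a:late}, $|\Delta(x)|$ is the share of switchers at $x$ and $\Gamma=\Delta\tau$, where $\tau(x)\in[-1,1]$ is their average effect. Hence
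\[
\late=\E[Y(1)-Y(0)\mid D(1)\neq D(0)]=\frac{\E[|\Delta(X)|\tau(X)]}{\E|\Delta(X)|}.
\]
Since $2+\tau\geq1$, we have
\begin{equation}\label{e:lip}
|\Delta|\tau=|\Gamma+2\Delta|-2|\Delta|,\qquad|\Gamma+2\Delta|\geq|\Delta|.
\end{equation}
Thus LATE is a ratio of two functionals of the type in Section \ref{s:setting}, with $\eta_0=(p_0,p_1,\bar y_0,\bar y_1)$. We estimate it by the ratio $\hat\tau$ of the two estimates, truncated to $[-2,2]$ and set to zero if the denominator is not positive.

\subsection{The Minimax Rate and Relevance}

Let $\mathcal P(\mu)$ collect the distributions that satisfy Assumption \ref{a:late}, Assumption \ref{a:smooth} for this $\eta_0$, and $\E|\Delta(X)|\geq\mu$.

\begin{theorem}\label{t:late}
There is $\mu_0>0$ such that, uniformly in $0<\mu\le\mu_0$,
\[
\mathcal R_n(\late,\mathcal P(\mu))\asymp\min\{1,\delta_n/\mu\}.
\]
The rate is attained by $\hat\tau$, which does not depend on $\mu$. The lower bound holds in a submodel where $X$ is uniform, $Z$ is an independent fair coin, $Y$ is binary, the function $\tau$ is known, and $\Delta(X)\neq0$ a.s.
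\end{theorem}

The last property is the relevance condition in AE's LATE framework, so imposing it does not improve the rate. The next result shows that consistency for LATE does not require learning where the defiers are.

\begin{proposition}\label{p:sign}
Let $0<\mu_n=o(n^{-s/(2s+d)})$. For any sequence of data-dependent rules $\hat c:[0,1]^d\to\{-1,1\}$,
\[
\liminf_{n\to\infty}\sup_{\PP\in\mathcal P(\mu_n)}\frac{\E\int|\Delta|\,\one\{\hat c\neq\sgn\Delta\}\,d\PP_X}{\E|\Delta(X)|}\geq\frac12.
\]
\end{proposition}

The ratio is the expected fraction of switchers whose direction is misclassified. If also $\mu_n/\delta_n\to\infty$, then $\hat\tau$ is uniformly consistent over this same model.

\subsection{When is $\sqrt n$-estimation possible?}

Let $\mathcal M_\alpha$ collect the distributions that satisfy Assumptions \ref{a:smooth} and \ref{a:late} and the margin condition
\begin{equation}\label{e:margin}
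\PP(|\Delta(X)|\le y)\le C_0y^\alpha\qquad\text{for all }y>0.
\end{equation}
A researcher who does not wish to assume \eqref{e:margin} may instead change the target to
\[
\theta_\alpha=\frac{\E[|\Delta(X)|^{1+\alpha}\tau(X)]}{\E|\Delta(X)|^{1+\alpha}}.
\]
At $\alpha=0$ this is LATE. At $\alpha=1$, with a constant propensity, it is the estimand of CML. Write $\mathcal R_n^*$ for the minimax risk when estimators may use the true propensity $q(x)=\PP(Z=1|X=x)$.

\begin{theorem}\label{t:rootn}
(i) For $\alpha\in(0,1]$ and any sufficiently large fixed $C_0$,
\[
\mathcal R_n^*(\late,\mathcal M_\alpha)\asymp n^{-1/2}+\delta_n^{1+\alpha}.
\]
(ii) For $\alpha\in(0,1)$ and fixed $\mu\in(0,\mu_0]$, with constants that may depend on $\mu$,
\[
\mathcal R_n^*(\theta_\alpha,\mathcal P(\mu))\asymp n^{-1/2}+\delta_n^{1+\alpha}.
\]
In both cases the rate is $n^{-1/2}$ if and only if $\alpha s\geq d/2$.

\noindent(iii) If $\alpha\in(0,1]$ and $\alpha s\geq d/2$, the version of $\hat\tau$ based on Theorem \ref{t:linear} satisfies $\sqrt n(\hat\tau-\late)=n^{-1/2}\sum_i\phi_{LATE}(O_i)+o_p(1)$ uniformly over $\mathcal M_\alpha$, where
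\[
\phi_{LATE}=\frac{\sgn\Delta}{\E|\Delta|}\left\{\Gamma-\late\Delta+\frac{Z-q}{q(1-q)}\big(Y-\bar y_Z-\late(D-p_Z)\big)\right\}.
\]
\end{theorem}

The expansion in (iii) is that of the debiased LATE estimator of Chernozhukov et al.\ (2018) when the direction of the instrument is supplied at every $x$. Parts (i) and (ii) show that, for $\alpha<1$, raising the power of the weights by $\alpha$ buys the same rate as a margin condition of exponent $\alpha$.

\subsection{Can the assumptions be tested?}

Let $Y$ be binary. For $a,y\in\{0,1\}$ define
\[
\Delta_{ay}(x)=(2a-1)\{\PP(D=a,Y=y|Z=1,X=x)-\PP(D=a,Y=y|Z=0,X=x)\}.
\]
Note that $\Delta_{a0}+\Delta_{a1}=\Delta$. We measure violations by
\[
\mathcal V=\E\Big[\sum_{a,y}|\Delta_{ay}(X)|-2|\Delta(X)|\Big]\geq0.
\]
Assumption \ref{a:late} gives $\Delta_{ay}=\Delta\cdot\PP(Y(a)=y\mid\text{switcher},X)$, and so $\mathcal V=0$. Conversely, if $\mathcal V=0$, the four differences have a common sign at almost every $x$. After relabeling $Z$ at $x$ if needed, these are the inequalities of Balke and Pearl (1997), which are necessary and sufficient for compatibility with the LATE model (Kitagawa, 2015).

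\begin{theorem}\label{t:test}
Let $Y$ be binary, and let Assumption \ref{a:smooth} hold for the eight functions $\PP(D=a,Y=y|Z=z,X=\cdot)$. Consider testing $\mathcal V=0$ against $\mathcal V\geq\rho_n$. The smallest attainable sum of the two worst-case error probabilities is at most $C\delta_n/\rho_n$. It tends to one if $0<\rho_n\le c\delta_n$.
\end{theorem}

\section{Estimation}\label{s:est}

Set
\[
h=\big\lceil(n/\log n)^{1/(2s+d)}\big\rceil^{-1},\qquad b=Bh^s,\qquad K=\lfloor\kappa\log_2n\rfloor,\qquad N=\lceil\kappa'\log n\rceil.
\]
The constant $B$ is large and the constants $\kappa,\kappa'$ are small, as specified in Appendix \ref{s:asym}. Note that $b/N\asymp\delta_n$.

For $\ell=0,\dots,K$, partition $[0,1]^d$ into cubes of side $h_\ell=2^{-\ell}h$. The \emph{level-$\ell$ fit} of $\eta_{0j}$ is the least squares regression of $V_j$ on polynomials in $X$ of degree less than $s$, run within each cube on the observations with $Z=z_j$. Singular fits are set to zero. Take $n$ even and split the sample into halves $I$ and $I^c$.

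\bigskip\noindent\textbf{Step 1:} Let $\hat\eta$ be the level-$0$ fit on $I^c$. Set $\lambda(x)=0$ for Theorem \ref{t:general}, and $\lambda(x)=\nabla f(\hat\eta(x))$ for Theorem \ref{t:linear}.

\bigskip\noindent\textbf{Step 2:} For $t\in\R^J$, let $\Lambda(t)=\arcsin(\sin t)$ coordinatewise, and define the periodic function
\[
G_x(t)=f(\hat\eta(x)+b\Lambda(t))-f(\hat\eta(x))-b\lambda(x)'\Lambda(t).
\]
Write $u=\eta_0-\hat\eta$. When $|u(x)|_\infty\le b$, the value $G_x(u(x)/b)$ is the remainder left by a first-order correction. Convolve $G_x$ in each coordinate with the Jackson kernel, the density on $[-\pi,\pi]$ proportional to $\{\sin(Nt/2)/\sin(t/2)\}^4$. This gives a trigonometric polynomial
\[
T_x(t)=\sum_{k\in\mathbb Z^J,\,|k|_\infty\le2N}c_k(x)e^{\im k't}.
\]

\noindent\textbf{Step 3:} Write the level-$\ell$ fit of $\eta_{0j}(x)$ on $I$ as $\sum_{i\in I}w_{ij\ell}(x)V_{ij}$, and put $w_{ij,-1}=0$. For a complex variable $\zeta$, define
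\begin{align*}
w_{ij}(x,\zeta)&=\sum_{\ell=0}^K\zeta^\ell\{w_{ij\ell}(x)-w_{ij,\ell-1}(x)\},\\
\hat F_{x,k}(\zeta)&=\prod_{i\in I}\Big(1+\frac{\im}{b}\sum_{j=1}^Jk_jw_{ij}(x,\zeta)\{V_{ij}-\hat\eta_j(X_i)\}\Big).
\end{align*}
For a polynomial $F$, let $[F]_K$ be the sum of its coefficients of degree at most $K$. The estimated remainder is
\[
\hat R(x)=\operatorname{Re}\sum_kc_k(x)[\hat F_{x,k}]_K.
\]

\noindent\textbf{Step 4:} Compute
\begin{equation}\label{e:est}
\hat\psi_I=\frac2n\sum_{i\in I}\Big\{f(\hat\eta(X_i))+\sum_j\lambda_j(X_i)\frac{\one\{Z_i=z_j\}}{q_j(X_i)}(V_{ij}-\hat\eta_j(X_i))+\hat R(X_i)\Big\}.
\end{equation}
Swap the halves, average the two results, and truncate to $[-n,n]$. This is $\hat\psi$.

\bigskip
The idea of Step 3 is as follows. At $\zeta=1$ the weights are those of the finest fit. The product then has mean close to $e^{\im k'u(x)/b}$, but it is far too noisy. For small $|\zeta|$ the fine levels are damped and the noise is moderate. The H\"older condition makes the mean contribution of level $\ell$ decay like $2^{-\ell s}$ at \emph{every} $x$, so the mean of the product is controlled on a disc of radius larger than one. Its value at $\zeta=1$ can therefore be recovered from its coefficients of degree at most $K$, and these can be estimated from the small disc.

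\section{Final Remarks}\label{s:final}

This paper has derived exact minimax rates for LATE under weak monotonicity in H\"older models. Without a restriction such as a margin condition, LATE cannot be estimated uniformly at the $\sqrt n$ rate. This gives a formal reason for reweighted estimands like that of CML. Theorem \ref{t:rootn} states how much reweighting is needed within the power family.

The results have limits. Our estimator uses the constants in Assumption \ref{a:smooth}, and we have not studied adaptation to them. Its gain over first-order methods is logarithmic, and we make no claim about finite-sample performance. The proofs use nested local polynomial fits, so they do not cover arbitrary machine learners. Finally, assumptions stronger than \eqref{e:margin}, such as a gradient that does not vanish where $\Delta=0$, may allow faster rates.

\newpage
\begin{center}{\Large\textsc{Appendix}}\end{center}
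\appendix

\section{Proofs of Main Results}

Theorem \ref{t:general}(i) and Theorem \ref{t:linear} are proved in Appendix \ref{s:asym}, which does not use this section. Here $l$ is the smallest odd integer with $l\geq2\log n$, and
\[
m=4l,\qquad\varepsilon=c_1h^s/m\asymp\delta_n,
\]
where $c_1>0$ is a small constant. Let $Q_1,\dots,Q_M$ be distinct level-$0$ cubes.

\begin{lemma}\label{l:tv}
Let $X$ be uniform under $\PP_*$. For $v=(v_1,\dots,v_M)$, let $\PP_v$ have density $1+\sum_k\one\{X\in Q_k\}\rho(O,v_k)$ with respect to $\PP_*$. Let $\nu_+,\nu_-$ be compactly supported probability measures with equal moments up to degree $m$. Suppose that $\rho$ is affine in $v_k$ and that, on their supports, $|\rho|\le h^s$ and $\E_*[\rho|X]=0$. Then the total variation distance between the two mixtures $\int\PP_v^{n}\,d\nu_\pm^{M}(v)$ is at most $1/n$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:tv}:} Condition on the covariates, whose law does not depend on $v$. Under each mixture the cubes are then independent. In a cube with $n_k$ observations, the difference of the two densities is
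\[
\sum_{S}\int\prod_{i\in S}\rho(O_i,v_k)\,d(\nu_+-\nu_-)(v_k),
\]
where $S$ runs over subsets of these observations. Terms with $|S|\le m$ vanish. Different terms are orthogonal under $\PP_*$. The squared $L^2$ norm is therefore at most $4\sum_{i>m}\binom{n_k}ih^{2si}$. Now $\E\binom{n_k}i\le(nh^d)^i/i!$ and $nh^{2s+d}\le\log n$. Summing over cubes and using Jensen's inequality, the distance is at most
\[
M\Big(\sum_{i>m}\frac{(\log n)^i}{i!}\Big)^{1/2}\le M(e^{-m}n^{e})^{1/2}\le Mn^{-5/2}\le1/n.\qquad\blacksquare
\]

We use the lemma in the standard way. Suppose that, with probability tending to one, a parameter exceeds some threshold by $g_n$ under one prior and falls short of it by $g_n$ under the other. Comparing an estimator with the threshold gives a test between the mixtures. Hence the minimax risk is at least $(1/2-o(1))g_n$.

We next fix a smooth radial function $\varphi$ with values in $[0,1]$. It vanishes outside a ball $B_0$ in the interior of the unit cube, and equals one on a concentric ball with three quarters of the volume. Between the two spheres it follows the step $S(y)=e^{-1/y}/(e^{-1/y}+e^{-1/(1-y)})$, with $y\in(0,1)$ affine in the radius. Since $(\log S)'=(1-S)\{y^{-2}+(1-y)^{-2}\}$,
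\begin{equation}\label{e:bump}
\operatorname{vol}\{y_1\le\varphi\le y_2\}\le C\log(y_2/y_1)\qquad\text{for }0<y_1\le y_2\le9/10.
\end{equation}
Let $\varphi_k$ be $\varphi$ rescaled to $Q_k$. If $|a_k|\le2m$, the derivatives of order $i$ of $\varepsilon\sum_ka_k\varphi_k$ are bounded by $Cc_1h^{s-i}$. Its H\"older constant is therefore at most $Cc_1$.

\begin{lemma}\label{l:prior}
Let $H(v)=\int_{[0,1]^d}|1+(v-1)\varphi|$. There are probability measures $\nu_\pm$ on $\{j-1/4:j\in\mathbb Z,\ |j|\le m+1\}$ with equal moments up to degree $m$, second moments at most $C$, and $\int H\,d(\nu_+-\nu_-)\geq c$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:prior}:} Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. As $l$ is odd, $\mathsf T_l(y)/(ly)$ is a polynomial with absolute value one at zero, and $|\mathsf T_l(y)|\le\min\{1,l|y|\}$ on $[-1,1]$. For integers $|j|\le m$ put
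\[
\Phi(j)=(-1)^j\frac{\binom{2m}{m+j}}{\binom{2m}m}\left(\frac{\mathsf T_l(j/m)}{lj/m}\right)^4.
\]
Set $\Phi(j)=0$ at the other integers, and interpolate linearly. Then $\Phi(0)=1$, $\Phi(\pm1)\le0$, $|\Phi(j)|\le\min\{1,(4/|j|)^4\}$, and $\Phi(1/4)\geq1/2$.

The alternating binomial coefficients annihilate polynomials of degree below $2m$, and the last factor has degree below $m$. So the sequence $\Phi$ annihilates polynomials of degree at most $m$. The same is true of $\sigma(j)=\Phi(j+1)-2\Phi(j)+\Phi(j-1)$. Also $\sum_j(1+j^2)|\sigma(j)|\le C$ and $|\sigma(0)|\geq2$.

Summation by parts gives $\sum_j\sigma(j)|j-y|=2\Phi(y)$ for real $y$. Therefore
\[
\sum_j\sigma(j)H(j-\tfrac14)=2\int_{\varphi>0}\varphi\,\Phi\Big(\frac54-\frac1\varphi\Big)\geq2\operatorname{vol}(B_0)\Big(\frac34\cdot\frac12-\frac14\Big)>0.
\]
Take $\nu_\pm$ to be the normalized positive and negative parts of $\sigma$, shifted by $-1/4$. $\blacksquare$

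\bigskip
Since $H(v)\le1+|v|$, the average $\bar H=M^{-1}\sum_kH(v_k)$ has bounded mean and variance $O(1/M)$ under each prior. Its two means differ by at least $c$.

\bigskip\noindent\textbf{Proof of Theorem \ref{t:general}(ii):} Use all $M=h^{-d}$ cubes and put $g=\varepsilon+\varepsilon\sum_k(v_k-1)\varphi_k$. Under $\PP_*$, let $X$ and $Z$ be uniform and let $V_j$ be Bernoulli$(\bar\eta_j)$, all independent. Let $\PP_v$ have density
\[
1+g(X)\sum_j\xi_j\one\{Z=z_j\}\frac{V_j-\bar\eta_j}{\bar\eta_j(1-\bar\eta_j)}.
\]
Then $\eta_0=\bar\eta+g\xi$. For small $c_1$, $\PP_v\in\mathcal P$ and Lemma \ref{l:tv} applies with the priors of Lemma \ref{l:prior}. By \eqref{e:kink},
\[
\psi_0=f(\bar\eta)+c'\int g+c''\varepsilon\bar H+O(h^{2s}).
\]
The integral has the same mean under both priors and standard deviation $o(\varepsilon)$. Also $h^{2s}=o(\varepsilon)$. The priors thus separate $\psi_0$ by $c\varepsilon$. $\blacksquare$

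\bigskip\noindent\textbf{Proof of Theorem \ref{t:late}:} \emph{Upper bound.} Write $\late=\psi_2/\psi_1$, with $\psi_1=\E|\Delta|$. Treating the cases $\hat\psi_1\geq\psi_1/2$ and $\hat\psi_1<\psi_1/2$ separately gives
\begin{equation}\label{e:ratio}
|\hat\tau-\late|\le\min\big\{3,\ 6(|\hat\psi_1-\psi_1|+|\hat\psi_2-\psi_2|)/\psi_1\big\}.
\end{equation}
Now apply \eqref{e:lip} and Theorem \ref{t:general}(i).

\emph{A submodel.} Take functions $|\Delta|\le1/2$ and $0\le\tau\le1$. Let $X$ be uniform and $Z$ an independent fair coin. At $x$, a share $|\Delta(x)|$ are switchers, who are compliers if $\Delta(x)>0$ and defiers otherwise. The rest are split equally between always-takers and never-takers. Let $Y(0)=0$, and let $Y(1)$ be Bernoulli$(\tau(x))$ independently of type. Assumption \ref{a:late} holds, with $p_z=\{1+(2z-1)\Delta\}/2$ and $\bar y_z=\tau p_z$. For fixed $\tau$, the likelihood ratio of $\Delta$ against another first stage $\Delta_*$ is
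\begin{equation}\label{e:lr}
1+\frac{U(\Delta-\Delta_*)(X)}{1+U\Delta_*(X)},\qquad U=(2D-1)(2Z-1).
\end{equation}

\emph{Lower bound.} Let $\chi:\R^d\to[0,1]$ be smooth, zero on $[-1,1]^d$ and one outside $[-2,2]^d$. Take $\varrho\le1/4$ with $\varrho/h\to\infty$. Use the cubes contained in $[0,\varrho]^d$, so that $M\to\infty$ and $Mh^d\asymp\varrho^d$. For $0<\beta\le\beta_0$, set
\begin{equation}\label{e:family}
\begin{gathered}
\tau(x)=c_2\chi(4x),\qquad\Delta_*(x)=\varepsilon+\beta|x|^s\chi(x/\varrho),\\
\Delta=\Delta_*+\varepsilon\sum_k(v_k-1)\varphi_k,
\end{gathered}
\end{equation}
and draw the $v_k$ from the priors of Lemma \ref{l:prior}.

The derivatives of order $i$ of $|x|^s\chi(x/\varrho)$ are bounded by $C|x|^{s-i}$, uniformly in $\varrho$. This bounds its H\"older constant. Indeed, for $|x'|\le|x|$, use the bound with $i=s_0$ if $|x-x'|\geq|x|/2$, and the mean value theorem with $i=s_0+1$ otherwise. Hence Assumption \ref{a:smooth} holds for small constants $c_1,c_2,\beta_0$. By \eqref{e:lr}, Lemma \ref{l:tv} applies. A zero of $\Delta$ requires $\varphi_k=1/(1-v_k)\in(0,4/5]$ for some $k$, so $\Delta\neq0$ a.e.\ by \eqref{e:bump}.

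Since $\tau$ vanishes on the cubes,
\[
\late=\frac{\int\tau\Delta_*}{S_0+\varepsilon Mh^d\bar H},
\]
where $S_0$ is the integral of $\Delta_*$ outside the cubes. The numerator does not depend on $v$ and is at least $c(\varepsilon+\beta)$. For bounded $\bar H$, the denominator is at most $C(\varepsilon+\beta)$. The priors therefore separate $\late$ by
\begin{equation}\label{e:sep}
c\,\varepsilon\varrho^d/(\varepsilon+\beta).
\end{equation}
Integrating outside $[0,1/2]^d$ gives $\E|\Delta|\geq2^{-s-1}\beta$. Take $\mu_0=2^{-s-1}\beta_0$, $\beta=2^{s+1}\mu$ and $\varrho=1/4$. Then \eqref{e:sep} has order $\min\{1,\delta_n/\mu\}$. $\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition \ref{p:sign}:} Use the submodel above with $\tau=0$. Partition $[0,1]^d$ into cubes of side $\tilde h=\lceil n^{1/(2s+d)}\rceil^{-1}$, with rescaled functions $\tilde\varphi_k$. Let $\Delta=(\mu_n/\int\varphi)\sum_k\sigma_k\tilde\varphi_k$, where the $\sigma_k$ are independent fair signs. Then $\E|\Delta|=\mu_n$, and Assumption \ref{a:smooth} holds because $\mu_n=o(\tilde h^s)$.

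Two sample distributions that differ in one sign have Kullback--Leibler divergence at most $Cn\mu_n^2\tilde h^d=o(1)$. By Pinsker's inequality, $\hat c(x)\neq\sigma_k$ with probability at least $1/2-o(1)$ under the prior, uniformly in $k$ and in $x$ in cube $k$. Integrate against $|\Delta|$, which does not depend on the signs. $\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:rootn}:} \emph{Upper bound in (i), and (iii).} By \eqref{e:lip}, both functions defining LATE satisfy $r_f(\eta_0)\geq|\Delta|/6$. Near $\eta_0(x)$, when $\Delta(x)\neq0$, they equal the first stage and the reduced form multiplied by $\sgn\Delta(x)$. Condition \eqref{e:margin} implies $\E|\Delta|\geq c$. Theorem \ref{t:linear}(a) and \eqref{e:ratio} give the upper bound, and the delta method gives (iii).

\emph{Upper bound in (ii).} Let $\omega$ be smooth and compactly supported, with $\omega(y)=y$ on $[-1,1]$. Consider the functions $|\Delta|^{1+\alpha}$ and $|\Delta|^{1+\alpha}\omega(\Gamma/\Delta)$ of $(\Delta,\Gamma)$, both set to zero at $\Delta=0$. Their expectations define $\theta_\alpha$. The first has an $\alpha$-H\"older gradient. So does the second, because it is positively homogeneous of degree $1+\alpha$ and smooth away from the origin. As functions of $\eta$, multiply both by a smooth compactly supported function equal to one on $[0,1]^4$. Then apply Theorem \ref{t:linear}(b) and the analogue of \eqref{e:ratio}, using $\E|\Delta|^{1+\alpha}\geq\mu^{1+\alpha}$.

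\emph{The lower bound $n^{-1/2}$.} In the submodel, take $\Delta=1/2$ and compare $\tau=1/2$ with $\tau=1/2+n^{-1/2}$. Both belong to $\mathcal P(\mu)$, and to $\mathcal M_\alpha$ if $C_0\geq2$. The Kullback--Leibler divergence between the sample distributions is bounded, so Le Cam's two-point bound applies.

\emph{The lower bound $\delta_n^{1+\alpha}$ in (i).} We may assume $\alpha s<d/2$. Use \eqref{e:family} with $\beta=\beta_0$ and $\varrho=\varepsilon^{\alpha/d}$. Then $\varrho/h\to\infty$, and \eqref{e:sep} has order $\varepsilon^{1+\alpha}$. It remains to check \eqref{e:margin} for $y\le1$. If $y\geq\varepsilon/8$,
\[
\operatorname{vol}\{|\Delta|\le y\}\le(2\varrho)^d+C(y/\beta_0)^{d/s}\le Cy^\alpha.
\]
If $y<\varepsilon/8$, only cubes with $v_k\le-1/4$ contribute. There, $|\Delta|\le y$ requires
\[
\frac{1-y/\varepsilon}{1-v_k}\le\varphi_k\le\frac{1+y/\varepsilon}{1-v_k}\le\frac9{10}.
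\]
By \eqref{e:bump}, the total volume is at most $C\varrho^dy/\varepsilon\le Cy^\alpha$, since $\alpha\le1$.

\emph{The lower bound $\delta_n^{1+\alpha}$ in (ii).} Bernstein (1938) proved that, for $p>0$ not an even integer, the best uniform approximation of $|y|^p$ on $[-1,1]$ by polynomials of degree $m$ has error of exact order $m^{-p}$. Take $p=1+\alpha$ and rescale to $[-m,m]$. The Hahn--Banach and Riesz theorems then give probability measures $\nu_\pm$ on $[-m,m]$ with equal moments up to degree $m$ and $\int|v|^p\,d(\nu_+-\nu_-)\geq c$.

Keep $\tau$ from \eqref{e:family}, use the cubes in $[0,1/4]^d$, and let $\Delta=\beta_0|x|^s\chi(4x)+\varepsilon\sum_kv_k\varphi_k$. These distributions lie in $\mathcal P(\mu_0)$, and Lemma \ref{l:tv} applies. The numerator of $\theta_\alpha$ is a positive constant. The denominator is a positive constant plus $\varepsilon^ph^d(\int\varphi^p)\sum_k|v_k|^p$. The average of the $|v_k|^p$ has variance at most $m^{2p}/M\to0$. Hence the priors separate $\theta_\alpha$ by $c\varepsilon^p$. $\blacksquare$

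\bigskip\noindent\textbf{Proof of Theorem \ref{t:test}:} For the upper bound, estimate $\mathcal V$ as in Theorem \ref{t:general}(i), reject when the estimate exceeds $\rho_n/2$, and use Markov's inequality.

For the lower bound, let $\mathcal C=[0,m]^2\cup[-m,0]^2$. We claim that every real polynomial $P$ in two variables of degree at most $m$ satisfies
\begin{equation}\label{e:cone}
|P(1,-1)|\le C\sup_{\mathcal C}|P|,
\end{equation}
with $C$ independent of $m$. Bernstein's growth inequality says that a polynomial of degree $r$ bounded by one on $[-1,1]$ is bounded at complex $w$ by $(|w|+\sqrt{1+|w|^2})^r\le e^{r|w|}$. Normalize $\sup_{\mathcal C}|P|=1$. For $y\in[0,1]$, the inequality gives $|P(w,wy)|\le e^{|w|}$. Let $P_j$ be the homogeneous part of degree $j\geq1$. Cauchy's estimate on $|w|=j$ gives $|P_j(1,y)|\le(e/j)^j$. Applying the growth inequality in $y$ gives $|P_j(1,-1)|\le(e^4/j)^j$. Summing over $j$, with $|P(0,0)|\le1$, proves \eqref{e:cone}.

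By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal C$, of total variation at most $C$, with $\int P\,d\sigma=P(1,-1)$ for all such $P$. Let $\nu_+$ be the normalization of $\sigma_+$. Let $\nu_-$ be the normalization of $\sigma_-$ plus a unit mass at $(1,-1)$. These measures have equal moments up to degree $m$, and $\nu_-$ has mass at least $c$ at $(1,-1)$.

Use all the cubes, and put $(g_0,g_1)=\varepsilon\sum_kv_k\varphi_k$ with $v_k\in\R^2$. Let $X$ be uniform, $Z$ an independent fair coin, and
\[
\PP(D=a,Y=y|Z=z,X=x)=\tfrac14+\tfrac12(2z-1)(2a-1)g_y(x).
\]
Then $\Delta_{ay}=g_y$, so $\mathcal V=4\varepsilon h^d(\int\varphi)\,\#\{k:v_k=(1,-1)\}$. This is zero under $\nu_+$. Under $\nu_-$ it is at least $c\varepsilon$ with probability tending to one. Lemma \ref{l:tv} completes the proof. $\blacksquare$

\section{Asymptotic Theory}\label{s:asym}

Choose $\kappa>0$ so that
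\begin{equation}\label{e:kappa}
(s+d)\kappa\le\frac s{2s+d},\qquad2(d+1)\kappa<\frac{\min\{d,\alpha s\}}{2s+d},
\end{equation}
taking $\alpha=1$ for Theorem \ref{t:general}. Recall that $nh^{2s+d}\asymp\log n$. By symmetry it suffices to study $\hat\psi_I$.

\begin{lemma}\label{l:design}
Under Assumption \ref{a:smooth}, for $B$ large, the following two events have probability at least $1-Cn^{-2}$. The event $\mathcal E_1$ is that $\sup_x|u(x)|_\infty\le b$. The event $\mathcal E_2$ depends only on $(Z_i,X_i)_{i\in I}$. On it, each level-$\ell$ cube contains at most $Cnh_\ell^d$ points of $I$, no fit on $I$ is singular, and for all $j$, $x$ and $\ell\le K$,
\begin{equation}\label{e:weights}
\sum_iw_{ij\ell}(x)^2\le\frac C{nh_\ell^d},\qquad\Big|\sum_iw_{ij\ell}(x)\eta_{0j}(X_i)-\eta_{0j}(x)\Big|\le Ch_\ell^s.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:design}:} In each cube, use monomials in coordinates rescaled to $[0,1]^d$. By Assumption \ref{a:smooth}(i), the expected Gram matrix has smallest eigenvalue at least $cnh_\ell^d$, and the expected count is at most $Cnh_\ell^d$. By Bernstein's exponential inequality, the sample versions satisfy the same bounds, with different constants, except with probability $C\exp(-cnh_\ell^d)$. By \eqref{e:kappa}, $nh_K^d\geq cn^{s/(2s+d)}$, so a union bound covers all cubes and levels.

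On the resulting event $\mathcal E_2$, $|w_{ij\ell}|\le C/(nh_\ell^d)$ and $\sum_i|w_{ij\ell}|\le C$. The weights reproduce polynomials of degree less than $s$, so Taylor's theorem gives \eqref{e:weights}. The same facts hold on $I^c$. There, Hoeffding's inequality for the regression coefficients, conditional on the design, and a union bound give
\[
\sup_x|u(x)|_\infty\le Ch^s+C\{\log n/(nh^d)\}^{1/2}\le Bh^s
\]
with the required probability. $\blacksquare$

\bigskip
Let $\mathcal G$ be generated by the observations in $I^c$ and by $(Z_i,X_i)_{i\in I}$. Put $\gamma(x)=\sup_t|G_x(t)|$. The next lemma is the main step.

\begin{lemma}\label{l:key}
Under Assumption \ref{a:smooth}, for $\kappa'$ small, on $\mathcal E_1\cap\mathcal E_2$ and for all $x$,
\[
\big|\E[\hat R(x)|\mathcal G]-T_x(u(x)/b)\big|\le C\gamma(x)n^{-\kappa s/5},\qquad\E[\hat R(x)^2|\mathcal G]\le C\gamma(x)^2n^{2(d+1)\kappa}.
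\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:key}:} Fix $x$ and $|k|_\infty\le2N$. All expectations in this proof are conditional on $\mathcal G$. Write $\hat F_{x,k}(\zeta)=\prod_i(1+\im A_i(\zeta))$. The $A_i$ are independent, and $w_{ij\ell}=0$ unless $Z_i=z_j$. Hence
\[
F(\zeta):=\E\hat F_{x,k}(\zeta)=\prod_i(1+\im a_i(\zeta)),\qquad a_i(\zeta)=\frac1b\sum_jk_jw_{ij}(x,\zeta)u_j(X_i).
\]

\emph{Step 1: sums of weights.} The partitions are nested, so $\hat\eta_j$ is a polynomial on every cube and is reproduced exactly. Thus $\sum_iw_{ij\ell}(x)u_j(X_i)=u_j(x)+O(h^s2^{-\ell s})$ by \eqref{e:weights}. Taking differences in $\ell$ and summing a geometric series, we get
\begin{equation}\label{e:sum}
\Big|\sum_ia_i(\zeta)\Big|\le CN\quad\text{for }|\zeta|\le2^{s/2},\qquad\sum_ia_i(1)=\frac{k'u(x)}b+O(N2^{-Ks}).
\end{equation}
By \eqref{e:weights} and the triangle inequality,
\[
\Big(\sum_i|w_{ij}(x,\zeta)|^2\Big)^{1/2}\le\frac C{(nh^d)^{1/2}}\sum_{\ell=0}^K(2^{d/2}|\zeta|)^\ell.
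\]
We use this in two ways. Since $|u_j|\le b$,
\begin{equation}\label{e:sq}
\sum_i|a_i(\zeta)|^2\le\frac{CN^22^{(s+d)K}}{nh^d}\le CN^2n^{-s/(2s+d)}\qquad\text{for }|\zeta|\le2^{s/2}.
\end{equation}
Since the residuals are bounded by two, and $N\le\log n$ for $\kappa'\le1/2$,
\begin{equation}\label{e:noise}
\sum_i\E|A_i(\zeta)|^2\le\frac{CN^2}{b^2nh^d}\le CN\qquad\text{for }|\zeta|=2^{-d}.
\end{equation}

\emph{Step 2: bounds on two circles.} For any complex random variable $W$, $\E|1+W|^2\le\exp(2\operatorname{Re}\E W+\E|W|^2)$. Applying this to each factor and using \eqref{e:sum}--\eqref{e:noise},
\[
\sup_{|\zeta|=2^{s/2}}|F(\zeta)|\le e^{C_*N},\qquad\sup_{|\zeta|=2^{-d}}\big(\E|\hat F_{x,k}(\zeta)|^2\big)^{1/2}\le e^{C_*N}.
\]
Here $C_*$ does not depend on $\kappa'$. Choose $\kappa'\le1/2$ with $C_*\kappa'\le\kappa\min\{s,1\}/4$.

\emph{Step 3: the mean.} By Cauchy's estimate on the large circle, the coefficient of $\zeta^r$ in $F$ is at most $e^{C_*N}2^{-rs/2}$ in modulus. Hence
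\[
|[F]_K-F(1)|\le Ce^{C_*N}2^{-Ks/2}\le Cn^{-\kappa s/4}.
\]
The $a_i(1)$ are real and uniformly small, and $\log(1+\im a)=\im a+O(a^2)$. By \eqref{e:sum} and \eqref{e:sq},
\[
|F(1)-e^{\im k'u(x)/b}|\le CN2^{-Ks}+CN^2n^{-s/(2s+d)}\le Cn^{-\kappa s/4}.
\]
By linearity $\E[\hat F_{x,k}]_K=[F]_K$, so this mean is within $Cn^{-\kappa s/4}$ of $e^{\im k'u(x)/b}$.

\emph{Step 4: the second moment.} By Cauchy's formula on the small circle and Minkowski's inequality, the coefficient of $\zeta^r$ in $\hat F_{x,k}$ has $L^2$ norm at most $2^{dr}e^{C_*N}$. Thus $[\hat F_{x,k}]_K$ has $L^2$ norm at most $Cn^{(d+1/4)\kappa}$.

Finally, $|c_k(x)|\le\gamma(x)$, and there are $O((\log n)^J)$ frequencies. Summing over them gives both claims. $\blacksquare$

\bigskip
Given $\mathcal G$, the values of $\hat R$ in different level-$0$ cubes are independent. Each such cube contains at most $Cnh^d$ points. By the Cauchy--Schwarz inequality within cubes and Lemma \ref{l:key}, on $\mathcal E_1\cap\mathcal E_2$,
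\begin{equation}\label{e:var}
Var\Big(\frac2n\sum_{i\in I}\hat R(X_i)\,\Big|\,\mathcal G\Big)\le Ch^dn^{2(d+1)\kappa}\,\frac1n\sum_{i\in I}\gamma(X_i)^2.
\end{equation}
On $\mathcal E_1$, put $t_x=u(x)/b\in[-1,1]^J$ and $\iota_j=\one\{Z=z_j\}/q_j(X)$. The summand in \eqref{e:est} equals
\begin{equation}\label{e:decomp}
f(\eta_0)+\sum_j\lambda_j\iota_j(V_j-\eta_{0j})+\sum_j\lambda_ju_j(\iota_j-1)+\{\hat R(X)-G_X(t_X)\}.
\end{equation}
Write $T_x(t)=\E G_x(t+\Xi)$, where $\Xi$ has independent coordinates with the Jackson density. This density is even and at most $CN\min\{1,|Nt|^{-4}\}$. So $\E\Xi=0$ and, for $r\geq0$ and $0\le\alpha\le1$,
\begin{equation}\label{e:jackson}
\E\big[|\Xi|_\infty\one\{|\Xi|_\infty\geq r\}\big]\le\frac CN\min\{1,(Nr)^{-2}\},\qquad\E|\Xi|^{1+\alpha}\le\frac C{N^{1+\alpha}}.
\end{equation}
Because $|\hat\psi|\le n$, failure of the events in Lemma \ref{l:design} contributes $O(1/n)$ to the risks below. On those events, truncation can only reduce the errors that we bound.

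\bigskip\noindent\textbf{Proof of Theorem \ref{t:general}(i):} Here $\lambda=0$, $G_x$ is $Cb$-Lipschitz, and $\gamma\le Cb$. By \eqref{e:jackson}, $|T_x(t_x)-G_x(t_x)|\le Cb/N\le C\delta_n$. By Lemma \ref{l:key}, the last term of \eqref{e:decomp} has conditional mean $O(\delta_n)$. By \eqref{e:var} and \eqref{e:kappa}, its average has conditional variance at most $Cb^2h^dn^{2(d+1)\kappa}=o(\delta_n^2)$. The average of $f(\eta_0(X_i))$ estimates $\psi_0$ with mean absolute error $O(n^{-1/2})=o(\delta_n)$. $\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:linear}:} Condition on the observations in $I^c$ and work on $\mathcal E_1$. We first show that
\begin{equation}\label{e:three}
\begin{gathered}
\E|T_X(t_X)-G_X(t_X)|\le C\delta_n^{1+\alpha},\\
\E\gamma(X)\le Cb^{1+\alpha},\qquad\E|\lambda(X)-\nabla f(\eta_0(X))|^2\le Cb^\alpha.
\end{gathered}
\end{equation}
In both cases $G_x$ is $Cb$-Lipschitz and $\gamma\le Cb$.

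In case (a), let $r(x)=r_f(\eta_0(x))$. If $r(x)>3b$, then $f$ is affine within maximum distance $2b$ of $\hat\eta(x)$. Hence $G_x=0$ and $\lambda(x)=\nabla f(\eta_0(x))$. The remaining $x$ have probability at most $Cb^\alpha$, which gives the last two bounds. For these $x$, $G_x$ is affine within maximum distance $r(x)/(6b)\le1/2$ of $t_x$, because $\Lambda$ is the identity on $[-3/2,3/2]^J$. Subtracting this affine function and using $\E\Xi=0$ and \eqref{e:jackson},
\[
|T_x(t_x)-G_x(t_x)|\le C\delta_n\min\{1,\delta_n^2/r(x)^2\}.
\]
Splitting $r(X)/\delta_n$ into dyadic ranges bounds the expectation by $C\delta_n\sum_{i\geq0}4^{-i}(2^i\delta_n)^\alpha\le C\delta_n^{1+\alpha}$.

In case (b), the last two bounds follow from the H\"older condition on $\nabla f$. That condition also gives $|\nabla G_x(t_x)|\le Cb^{1+\alpha}$ and
\[
|G_x(t_x+t)-G_x(t_x)-t'\nabla G_x(t_x)|\le Cb^{1+\alpha}|t|^{1+\alpha}\qquad\text{for }|t|_\infty\le1/2.
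\]
The inequality extends to $|t|_\infty\le\pi$ because $\gamma\le Cb^{1+\alpha}$. The first bound now follows from \eqref{e:jackson}.

We now average \eqref{e:decomp} over $I$. Its first two terms equal $\psi_0+\phi(O)$ plus a mean-zero variable with second moment $O(b^\alpha)$. Its third term has mean zero and is $O(b)$. These two errors contribute $o(n^{-1/2})$.

For the last term, work also on $\mathcal E_2$. By Lemma \ref{l:key} and \eqref{e:three}, the conditional mean of its average has expected absolute value at most
\[
C\delta_n^{1+\alpha}+Cb^{1+\alpha}n^{-\kappa s/5}\le C\delta_n^{1+\alpha}.
\]
Since $\E\gamma(X)^2\le Cb^{2+\alpha}$ and $h^db^2\asymp\log n/n$, \eqref{e:var} bounds the expected conditional variance by $C(\log n/n)b^\alpha n^{2(d+1)\kappa}$. This is $o(1/n)$ by \eqref{e:kappa}. Averaging the two halves proves the theorem.

For Remark \ref{r:q}, replace $q_j$ by $\hat q_j$, computed on $I^c$, in \eqref{e:decomp}. The second term changes by a mean-zero variable with standard deviation at most $C\sum_j\|\hat q_j-q_j\|_{L^2}$. The third term remains $O(b)$ and acquires a mean of at most $Cb\sum_j\|\hat q_j-q_j\|_{L^2}$ in absolute value. Since $n^{-1/2}\le b$, the remark follows. $\blacksquare$

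\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\small
\item Angrist, J. D. and G. W. Imbens (1995): ``Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity,'' \emph{Journal of the American Statistical Association}, 90.
\item Arga\~naraz, F. and J. C. Escanciano (2024): ``Machine Learning Debiasing with Conditional Moment Restrictions: An Application to LATE,'' arXiv preprint.
\item arXiv:2612.20223 (2026): ``Estimating Local Average Treatment Effects Under Weak Monotonicity.''
\item Audibert, J.-Y. and A. B. Tsybakov (2007): ``Fast Learning Rates for Plug-in Classifiers,'' \emph{Annals of Statistics}, 35.
\item Balke, A. and J. Pearl (1997): ``Bounds on Treatment Effects from Studies with Imperfect Compliance,'' \emph{Journal of the American Statistical Association}, 92.
\item Bernstein, S. N. (1938): ``Sur la meilleure approximation de $|x|^p$ par des polyn\^omes de degr\'es tr\`es \'elev\'es,'' \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 2.
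\item Cai, T. T. and M. G. Low (2011): ``Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,'' \emph{Annals of Statistics}, 39.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21.
\item Han, Y., J. Jiao and R. Mukherjee (2020): ``On Estimation of $L_r$-Norms in Gaussian White Noise Models,'' \emph{Probability Theory and Related Fields}, 177.
\item Hirano, K. and J. R. Porter (2012): ``Impossibility Results for Nondifferentiable Functionals,'' \emph{Econometrica}, 80.
\item Imbens, G. W. and J. D. Angrist (1994): ``Identification and Estimation of Local Average Treatment Effects,'' \emph{Econometrica}, 62.
\item Juditsky, A. and A. Nemirovski (2002): ``On Nonparametric Tests of Positivity/Monotonicity/Convexity,'' \emph{Annals of Statistics}, 30.
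\item Kerkyacharian, G. and D. Picard (1996): ``Estimating Nonquadratic Functionals of a Density Using Haar Wavelets,'' \emph{Annals of Statistics}, 24.
\item Kim, D. (2026): ``Testing Sign Agreement,'' arXiv:2608.10294.
\item Kitagawa, T. (2015): ``A Test for Instrument Validity,'' \emph{Econometrica}, 83.
\item Koles\'ar, M. (2013): ``Estimation in an Instrumental Variables Model with Treatment Effect Heterogeneity,'' working paper.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113.
\item Levis, A. W., M. Bonvini, Z. Zeng, L. Keele and E. H. Kennedy (2025): ``Covariate-Assisted Bounds on Causal Effects with Instrumental Variables,'' \emph{Journal of the Royal Statistical Society, Series B}.
\item Luedtke, A. R. and M. J. van der Laan (2016): ``Statistical Inference for the Mean Outcome under a Possibly Non-Unique Optimal Treatment Strategy,'' \emph{Annals of Statistics}, 44.
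\item Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}.
\item Semenova, V. (2025): ``Generalized Lee Bounds,'' \emph{Journal of Econometrics}.
\item S{\l}oczy\'nski, T. (2020): ``When Should We (Not) Interpret Linear IV Estimands as LATE?'' arXiv:2011.06695.
\item Yu, F. (2026): ``Identification and Inference with Machine-Learned Instruments,'' arXiv:2607.17478.
\end{list}

\end{document}
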